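\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Over-relaxation improves the convergence order of random subgradient projections on degenerate smooth convex systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the subgradient projection method that processes one randomly drawn convex inequality per iteration. Its standard analysis depends on the relaxation parameter through $\beta(2-\beta)$ and thus recommends $\beta=1$. We show that this choice can lose a polynomial factor when linear regularity fails. Consider a consistent system of finitely many convex inequalities, smooth near the feasible set and each strictly satisfiable on its own. Under a H\"older error bound of order $q\ge2$, a constant $\beta\in[1,2)$ reaches distance $\eps$ in an expected number of iterations whose leading term is $O((2-\beta)\eps^{2-2q})$. This is tight on every system that attains the order $q$. A memoryless rule that drives $\beta$ to $2$, and does not use $q$, needs only $O(\eps^{2-3q/2})$ iterations. For $q=2$ the rate in distance improves from $k^{-1/2}$ to $k^{-1}$. With no error bound, the same rule followed by a short unrelaxed phase gives constraint violation $o(k^{-2/3})$ in probability. Over this class of systems, no choice of constraints and of relaxations in $[0,2]$ has better exponents. Randomness also matters: on a system of three inequalities, every cyclic order with relaxations in $[1,2]$ is limited to the classical rate. The constants depend on the system. As an application, smooth strongly convex finite sums with smooth constraints, a Lagrange multiplier and known optimal value are solved with mean square error $O(k^{-2})$.
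\end{abstract}

\section{Introduction}
When a problem has many convex constraints, it is attractive to draw one of them at random, linearize it, and move towards the resulting halfspace. The length of the move is $\beta$ times the distance to the halfspace. Thus $\beta=1$ is a projection and $\beta=2$ is a reflection. This update is the feasibility step in the stochastic subgradient projection method of \citet{NecSin:22}, and $\beta$ is its only parameter.

Theory and practice disagree about this parameter. The estimates of \citet{NecSin:22} are governed by $\beta(2-\beta)$, so they are best at $\beta=1$ and become void as $\beta\to2$. Yet the experiments in that paper mostly use $\beta=1.96$, and this value needs fewer passes than $0.96$ wherever the two are compared. This raises a basic question. Does the relaxation parameter only affect constants, or can it change the order of convergence? If it can, what is the best order?

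\medskip
\noindent\textit{Previous work}. The relaxation method is due to \citet{Agm:54} and \citet{MotSch:54}. For full-dimensional polyhedra, the latter proved that reflections terminate finitely, and \citet{Gof:80} extended this to $\beta$ close to $2$. Random versions were analyzed by \citet{Pol:01}, \citet{StrVer:09} and \citet{LevLew:10}; the second of these papers leaves the effect of relaxation as an open question. Random feasibility steps are combined with objective steps in \citep{Ned:11,NecSin:22,ChaNed:26}. Rates for the distance to the feasible set usually rest on linear regularity, which bounds that distance by a multiple of the constraint violation.

Linear regularity fails when the constraint sets meet tangentially. This is the usual situation when a nonlinear optimization problem is written as a system of inequalities, because the optimal sublevel set only touches the feasible set. One then has, at best, a H\"older error bound of some order $q>1$. The known rate for projection methods in this case is $k^{-1/(2q-2)}$ \citep{BorLiYao:14,BorLiTam:17}. These are the results closest to ours.

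Over-relaxation is known to accelerate structured deterministic iterations, such as successive over-relaxation for consistently ordered matrices \citep{You:54} and alternating projections between two subspaces \citep{FalGis:17}. Circumcenters of reflections can beat alternating projections on some tangent pairs of sets \citep{Are:21}; relaxed variants are studied by \citet{Gui:26}. We are not aware of an earlier result in which the relaxation parameter alone improves the exponent of the random method on general smooth systems.

\medskip
\noindent\textit{Contributions}. We answer both questions for consistent finite systems of convex inequalities that are smooth near the feasible set and individually strictly satisfiable. No joint Slater condition is assumed.

(i) Under an error bound of order $q\ge2$, the rule $\beta_k=2-\min\{1,v_k\}$, where $v_k$ is the distance to the sampled halfspace, gives the rate $k^{-2/(3q-4)}$ for the last iterate (Theorem~\ref{th:main}). Without an error bound, this rule and a short unrelaxed phase give violation $o(k^{-2/3})$ in probability, where the standard argument gives the exponent $1/2$ (Theorem~\ref{th:free}). Both exponents are optimal over the class, among all orders of the constraints and all relaxations in $[0,2]$ (Theorem~\ref{th:lower}).

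(ii) For constant $\beta\in[1,2)$, on every system that attains the order $q\ge2$, the worst-start cost of high accuracy is proportional to $2-\beta$ (Theorem~\ref{th:main} and Proposition~\ref{pr:const}). The standard bound is proportional to its inverse.

(iii) The gain needs random sampling as well as over-relaxation. On a system of three inequalities, no cyclic order with relaxations in $[1,2]$ beats $k^{-1/(2q-2)}$ (Theorem~\ref{th:cyclic}).

(iv) For smooth finite sums with smooth functional constraints and known optimal value, we obtain a method that uses one term or one constraint per iteration and stores no gradients. Its rate is $o(k^{-2/3})$ in the convex case, and $O(k^{-2})$ in mean square in the strongly convex case with a Lagrange multiplier (Corollary~\ref{co:opt}).

The idea is simple to describe. Between two tangent sets, projections zigzag with steps as small as the gap. Reflections add the gap to the amplitude of the zigzag at each bounce, so the steps become much longer. The proof measures this growth of amplitude, which the usual distance estimate ignores. Its main ingredient is a lemma on sets invariant under folding maps, which shows that random sampling produces the growth for any number and configuration of constraints.

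The results have limits. Our constants come from compactness and are not explicit. We do not treat infinitely many constraints, and we do not claim optimality against methods that use momentum or all constraints at once. Polyhedral systems are linearly regular, so our theorems do not account for the gains on linear problems reported by \citet{NecSin:22}.

\medskip
\noindent\textit{Content}. Section~\ref{sec:prob} states the assumptions. Section~\ref{sec:alg} gives the algorithm and its convergence analysis, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ex} two applications to optimization.

\section{Problem formulation and assumptions}\label{sec:prob}
Let $h_1,\dots,h_m:\R^n\to\R$ be convex. The problem is
\begin{equation}\label{eq:prob}
\text{find } x\in\X=\{x\in\R^n:\ h_i(x)\le0,\ i=1,\dots,m\},
\end{equation}
where $\X\neq\emptyset$. We write $\nabla h_i$ for a fixed Borel selection of subgradients, and set
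\[
d(x)=\dist(x,\X),\qquad r(x)=\max_i\,(h_i(x))_+ .
\]

\begin{assumption}\label{as:smooth}
Each $h_i$ has a locally Lipschitz gradient on an open set containing $\X$, and each $h_i$ takes a negative value somewhere.
\end{assumption}

\noindent The point where $h_i$ is negative may depend on $i$. In particular, a linear equation can be included as two inequalities. The next assumption is used only where it is mentioned.

\begin{assumption}\label{as:eb}
There is $q\ge2$ such that, on every bounded set, $d(x)^q\le c_q\,r(x)$ for some constant $c_q$.
\end{assumption}

\noindent The same inequality with $q=1$ is linear regularity, the condition used by \citet{NecSin:22}. We show after Lemma~\ref{le:corr} that a system satisfying Assumption~\ref{as:smooth} which is not linearly regular has no error bound of order $q<2$. So the restriction $q\ge2$ omits no intermediate case.

\medskip
\noindent\textbf{Example 1} [Convex polynomials]: If the $h_i$ are convex polynomials, each negative somewhere, then Assumption~\ref{as:smooth} holds. Assumption~\ref{as:eb} holds for some $q$ by the error bound of \citet{BorLiYao:14}.

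\medskip
\noindent\textbf{Example 2} [Exact projections]: Let $\X_i$ be compact convex bodies with $C^2$ boundaries. Compose the signed distance to $\X_i$ with a smooth convex function that is the identity on $[0,\infty)$ and constant on $(-\infty,-\eta]$. For small $\eta>0$ the resulting $h_i$ satisfy Assumption~\ref{as:smooth}, and the step below is the relaxed projection onto $\X_i$.

\medskip
\noindent Throughout, $\B$ is a closed ball of radius $R$ that is centered at a point of $\X$ and contains the starting point. There are $b_h,B_h>0$ such that $\|\nabla h_i\|\le B_h$ within distance $1$ of $\B$, and
\[
\|\nabla h_i(x)\|\ge b_h\quad\text{whenever } x\in\B \text{ and } h_i(x)\ge0 .
\]
The second bound follows from $\langle\nabla h_i(x),x-u\rangle\ge-h_i(u)$, with $u$ chosen so that $h_i(u)<0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the system, on $q$, on $\B$ and on the sampling probabilities. They do not depend on the relaxation parameters or on the starting point in $\B$.

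\section{Over-relaxed stochastic subgradient projection algorithm}\label{sec:alg}
Fix positive probabilities $p_1,\dots,p_m$ and let $p=\min_ip_i$.

\begin{center}
\fbox{\parbox{13.5cm}{
\textbf{Algorithm 1}. Start from $x_0\in\B$. At iteration $k\ge0$, draw $i_k$ from $(p_i)$ independently of the past. If $h_{i_k}(x_k)\le0$, set $v_k=0$ and $x_{k+1}=x_k$. Otherwise set
\begin{equation}\label{eq:step}
v_k=\frac{h_{i_k}(x_k)}{\|\nabla h_{i_k}(x_k)\|},\qquad
x_{k+1}=x_k-\beta_kv_k\frac{\nabla h_{i_k}(x_k)}{\|\nabla h_{i_k}(x_k)\|}.
\end{equation}
The relaxation follows one of two rules:
\[
\text{(R1)}\quad\beta_k=2-\min\{1,v_k\},\qquad\qquad
\text{(R2)}\quad\beta_k=2-\delta,\quad\delta\in(0,1].
\]}}
\end{center}

\noindent Rule (R2) is the feasibility step of \citet{NecSin:22}, with no additional simple set. Under (R1) we put $\delta=0$, so that in both cases $\beta_k\in[1,2]$ and $2-\beta_k\le\delta+v_k$. In both cases $(x_k)$ is a time-homogeneous Markov chain. Denote the linearization of $h_i$ by
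\[
H_i(u;x)=h_i(x)+\langle\nabla h_i(x),u-x\rangle\le h_i(u).
\]
The first lemma is the standard estimate.

\begin{lemma}\label{le:fejer}
For a step \eqref{eq:step} with any $\beta_k\in[0,2]$, and any $u\in\R^n$,
\begin{equation}\label{eq:id}
\|x_{k+1}-u\|^2=\|x_k-u\|^2-\beta_k(2-\beta_k)v_k^2+2\beta_kv_k\frac{H_{i_k}(u;x_k)}{\|\nabla h_{i_k}(x_k)\|}.
\end{equation}
Hence the distance to each point of $\X$ is nonincreasing, and $x_k\in\B$. Moreover,
\begin{equation}\label{eq:energy}
\E\sum_{k\ge0}r(x_k)^3\le C\,d(x_0)^2\ \text{ under (R1)},\qquad
\E\sum_{k\ge0}r(x_k)^2\le\frac{C\,d(x_0)^2}{\delta}\ \text{ under (R2)}.
\end{equation}
Under either rule, $x_k$ converges almost surely to a point of $\X$.
\end{lemma}

\begin{proof}
To get \eqref{eq:id}, expand the square and use $\langle\nabla h_i(x),x-u\rangle=h_i(x)-H_i(u;x)$. For $u\in\X$ the last term is nonpositive, so $\sum_k\beta_k(2-\beta_k)v_k^2\le d(x_0)^2$. The summand is at least $\delta v_k^2$ under (R2). Under (R1) it is at least $cv_k^3$, because $v_k\le d(x_k)\le R$. With conditional probability at least $p$ a most violated constraint is drawn, and then $v_k\ge r(x_k)/B_h$. This proves \eqref{eq:energy}. Thus $r(x_k)\to0$ almost surely, and the bounded sequence $x_k$ has a cluster point in $\X$. The distance to that point is monotone, so the sequence converges.
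\end{proof}

We now separate the constraints that cause the degeneracy from the others. This is the first step of facial reduction \citep{BorWol:81}. It is used only in the analysis.

Fix $z$ in the relative interior of $\X$. Let $I=\{i:h_i(z)=0\}$, and for $i\in I$ put $a_i=\nabla h_i(z)$, which is nonzero by Assumption~\ref{as:smooth}. Rescaling the $h_i$ leaves the iterates unchanged and changes $r$ by a bounded factor, so we may assume $\|a_i\|=1$. Define
\[
D_i(x)=h_i(x)-\langle a_i,x-z\rangle\ge0,\qquad i\in I.
\]
Let $J$ be the union of the supports of all vectors $\pi\in\R^I_+$ with $\sum_i\pi_ia_i=0$. Adding such vectors gives
\begin{equation}\label{eq:pi}
\sum_{j\in J}\pi_ja_j=0\quad\text{with }\pi_j>0\text{ for all }j\in J.
\end{equation}
Let $\N$ be the span of $\{a_j:j\in J\}$, let $\Pi_\N$ be the orthogonal projection onto it, and set
\[
y(x)=\Pi_\N(x-z),\qquad\phi(x)=\sum_{j\in J}D_j(x),\qquad\rho(x)=\phi(x)+r(x)^2 .
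\]
If $J$ is empty, then $y=0$ and $\phi=0$. In the picture of the introduction, $\|y\|$ is the amplitude of the zigzag and $\phi$ is the gap.

\begin{lemma}\label{le:struct}
Let Assumption~\ref{as:smooth} hold. There are a point $w$ with $y(w)=0$, constants $\sigma,L>0$, and a compact convex neighborhood $\U$ of $\X\cap\B$ on which all $\nabla h_i$ are $L$-Lipschitz, such that for $x,u\in\U$:
\begin{enumerate}
\item[(a)] $\|y(x)\|\le Cr(x)$;
\item[(b)] $H_i(w;x)\le-\sigma$ for every $i\notin J$;
\item[(c)] $\|\nabla D_j(x)\|^2\le2LD_j(x)$ for $j\in J$, and $\phi(u)\le2\phi(x)+C\|u-x\|^2$.
\end{enumerate}
Moreover, $\phi=0$ on $\X$.
\end{lemma}

\begin{proof}
Let $i\in I$. On $\X$ we have $\langle a_i,x-z\rangle\le h_i(x)\le0$. Since $z$ is a relative interior point, the left side vanishes on $\X$. Hence $h_i=D_i=0$ on $\X$. As $D_i\ge0$, also $\nabla D_i=0$ on $\X$.

(a) By \eqref{eq:pi}, a vector $y\in\N$ with $\langle a_j,y\rangle\le0$ for all $j\in J$ is zero. Compactness of the unit sphere gives $\|y\|\le C\max_j\langle a_j,y\rangle$ on $\N$. Finally, $\langle a_j,y(x)\rangle\le h_j(x)\le r(x)$.

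(b) By \eqref{eq:pi}, every vector of $\N$ is a nonnegative combination of the $a_j$, $j\in J$. By the definition of $J$, therefore, no nontrivial nonnegative combination of the $a_i$, $i\in I\setminus J$, lies in $\N$. Gordan's theorem in $\N^\perp$ gives $e\in\N^\perp$ with $\langle a_i,e\rangle<0$ for all $i\in I\setminus J$. Shorten $e$ so that $w=z+e$ satisfies $h_i(w)<0$ for $i\notin I$. For $x\in\X$ we then have $H_i(w;x)=\langle a_i,e\rangle<0$ if $i\in I\setminus J$, and $H_i(w;x)\le h_i(w)<0$ if $i\notin I$. By compactness, (b) holds on the closed $\eps_0$-neighborhood $\U$ of $\X\cap\B$ for some $\eps_0\in(0,1]$.

(c) Decrease $\eps_0$ so that the gradients are $L$-Lipschitz on the $2\eps_0$-neighborhood. For $x\in\U$ we have $\|\nabla D_j(x)\|\le L\eps_0$, so $x-\nabla D_j(x)/L$ lies in that larger neighborhood. The descent lemma and $D_j\ge0$ give the first inequality. Consequently,
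\[
D_j(u)\le D_j(x)+\sqrt{2LD_j(x)}\,\|u-x\|+\tfrac L2\|u-x\|^2\le2D_j(x)+L\|u-x\|^2 .\qedhere
\]
\end{proof}

For $x\in\B$, the projection of $x$ onto $\X$ lies in $\B$. So $x\in\U$ when $d(x)$ is small. The next lemma shows that $\rho$, which can be much smaller than $r$, is the relevant measure of infeasibility.

\begin{lemma}\label{le:corr}
Let Assumption~\ref{as:smooth} hold. There is $d_0\in(0,1]$ such that every $x\in\B$ with $d(x)\le d_0$ lies in $\U$ and admits a point $x'$ with
\[
\|x'-x\|\le Cr(x),\qquad r(x')\le C\rho(x).
\]
If Assumption~\ref{as:eb} also holds, then $d(x)^q\le C\rho(x)$ for all such $x$.
\end{lemma}

\begin{proof}
Put $\bar x=x-y(x)$, $\alpha=r(\bar x)/\sigma$ and $x'=\bar x+\alpha(w-\bar x)$. By Lemma~\ref{le:struct}(a), the quantities $\|\bar x-x\|$, $\alpha$ and $\|x'-x\|$ are at most $Cr(x)$. Since $r(x)\le B_hd(x)$, for small $d_0$ we have $\alpha\le1$ and $x,\bar x,x'\in\U$. For $i\notin J$, part (b) gives
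\[
h_i(x')\le(1-\alpha)h_i(\bar x)+\alpha H_i(w;\bar x)+C\alpha^2\le r(\bar x)-\alpha\sigma+C\alpha^2\le Cr(x)^2 .
\]
For $j\in J$, the equality $y(x')=0$ and part (c) give $h_j(x')=D_j(x')\le C\rho(x)$. Finally, under Assumption~\ref{as:eb},
\[
d(x)^q\le C\big(d(x')^q+\|x'-x\|^q\big)\le C\big(\rho(x)+r(x)^q\big)\le C\rho(x),
\]
because $q\ge2$.
\end{proof}

This also justifies the remark after Assumption~\ref{as:eb}. Suppose that $r(x)/d(x)\to0$ along a sequence in $\B\setminus\X$. Along it, $d(x)\to0$ and $d(x')/d(x)\to1$, while $r(x')\le C\rho(x)\le Cd(x)^2$. So no error bound of order $q<2$ is possible.

\medskip
Near $\X$, a step on a constraint $j\in J$ acts on $y(x)$ almost like the folding map
\[
S_j^\theta(y)=y-2\big(\langle a_j,y\rangle+\theta_j\big)_+a_j,\qquad y\in\N,\quad\theta\in\R^J_+,
\]
with $\theta_j=D_j(x)$. This map is the reflector of a halfspace, so it is nonexpansive. Join $j,j'\in J$ by an edge if $\langle a_j,a_{j'}\rangle\ne0$. The connected components of this graph span mutually orthogonal subspaces $\N_1,\N_2,\dots$ of $\N$, and \eqref{eq:pi} holds separately on each component. Define
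\[
V(y)=\sum_\nu\|\Pi_{\N_\nu}y\| .
\]
This function is $m$-Lipschitz. For a word $\omega$ in the alphabet $J$, let $S_\omega^\theta$ be the corresponding composition of folding maps.

\begin{lemma}\label{le:fold}
Let $J\ne\emptyset$. No map $S_j^\theta$ decreases $V$. Moreover, there are an integer $\ell$ and $c>0$ such that for all $y\in\N$ and $\theta\in\R_+^J$, some word $\omega$ of length $\ell$ satisfies
\[
V(S_\omega^\theta(y))\ge V(y)+c\max_j\theta_j .
\]
\end{lemma}

\begin{proof}
Write $f_j(y)=\langle a_j,y\rangle+\theta_j$. The map $S_j^\theta$ acts only on the subspace of the component containing $j$, and
\begin{equation}\label{eq:fold}
\|S_j^\theta(y)\|^2=\|y\|^2+4\theta_j(f_j(y))_+\le(\|y\|+2\theta_j)^2 .
\end{equation}
Applied in that subspace, this proves the first claim. Hence a short word can always be padded. We may also restrict attention to the component containing a largest $\theta_j$. So assume that the graph is connected and $V(y)=\|y\|$.

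\emph{Step 1. If a nonempty bounded set $\M\subset\N$ is mapped into itself by every $S_j^\theta$, then $\theta=0$, and the closure of $\M$ is invariant under the reflection $R_j$ in each hyperplane $\{f_j=0\}$.}
We use a centroid argument familiar from the method of moving planes; see, e.g., \citep{Bra:11}. Let $\mathcal O$ be the open $\eta$-neighborhood of $\M$ in $\N$. By nonexpansiveness, $S_j^\theta(\mathcal O)\subset\mathcal O$. Thus $R_j$ maps $\mathcal O\cap\{f_j>0\}$ into $\mathcal O\cap\{f_j<0\}$. It preserves Lebesgue measure on $\N$ and changes the sign of $f_j$. Therefore $\int_{\mathcal O}f_j\le0$, with equality only if $R_j\mathcal O=\mathcal O$ up to a null set. On the other hand, \eqref{eq:pi} gives
\[
\sum_j\pi_j\int_{\mathcal O}f_j=\operatorname{vol}(\mathcal O)\sum_j\pi_j\theta_j\ge0 .
\]
So $\theta=0$ and all the integrals vanish. For $u\in\M$, the open ball of radius $\eta$ about $R_ju$ lies in $R_j\mathcal O$ and therefore meets $\mathcal O$. Hence $\dist(R_ju,\M)<2\eta$. Let $\eta\to0$.

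\emph{Step 2. If in addition $\M\ne\{0\}$, then each $\langle a_i,\cdot\rangle$ is positive somewhere on $\M$.}
Let $W$ be the span of $\M$. By Step 1, $u-R_ju=2\langle a_j,u\rangle a_j\in W$ for $u\in\M$. So each $a_j$ lies in $W$ or in $W^\perp$. By connectedness the same alternative holds for all $j$. Since $\{0\}\ne W\subset\N$, all $a_j$ lie in $W$. Thus $\langle a_i,\cdot\rangle$ does not vanish identically on $\M$. By the symmetry in Step 1 it takes a positive value on the closure of $\M$, hence on $\M$.

\emph{Step 3. If $(y,\theta)\ne0$ and $i\in J$, then $f_i(S_\omega^\theta(y))>0$ for some word $\omega$.}
Consider the orbit of $y$ under all words, including the empty one. If it is bounded, Step 1 gives $\theta=0$. Then $y\ne0$, and Step 2 applies. If it is unbounded, let $\M$ be the set of limits of $u_t/\|u_t\|$ over sequences $u_t$ in the orbit with $\|u_t\|\to\infty$. This is a nonempty subset of the unit sphere. The map $S_j^0$ is continuous, positively homogeneous and norm preserving, and $\|S_j^\theta(u)-S_j^0(u)\|\le2\theta_j$. Therefore $S_j^0(\M)\subset\M$ for all $j$. By Step 2, $\langle a_i,\cdot\rangle$ is positive at a point of $\M$. So $f_i$ is positive at a point of the orbit.

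\emph{Step 4.} For each word, $(y,\theta)\mapsto f_i(S_\omega^\theta(y))$ is continuous and positively homogeneous. Put $A=\|y\|+\max_j\theta_j$. By Step 3 and compactness of $\{A=1\}$, there are $\ell$ and $c_0>0$ such that for all $y,\theta,i$, some word of length less than $\ell$ gives $f_i(S_\omega^\theta(y))\ge c_0A$. Choose $i$ with $\theta_i$ maximal and append the letter $i$. By \eqref{eq:fold}, this last step increases the squared norm by at least $4c_0A\theta_i$, and all norms along the word are at most $2\ell A$. So the norm increases by at least $c_0\theta_i/\ell$.
\end{proof}

We can now prove the key estimate. In its last term, $\delta$ appears in the numerator.

\begin{lemma}\label{le:key}
Let Assumption~\ref{as:smooth} hold, and let $x_0\in\B$ satisfy $d(x_0)\le\Delta\le d_0$. For every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E[\rho(x_k)]\le
\begin{cases}
C\Big(\dfrac\Delta K+\Big(\dfrac{\Delta^2}K\Big)^{2/3}\Big)&\text{under (R1)},\\[3mm]
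C\Big(\dfrac\Delta K+\dfrac{\Delta^2}{\delta K}+\Delta\sqrt{\dfrac\delta K}\Big)&\text{under (R2)}.
\end{cases}
\]
\end{lemma}

\begin{proof}
All iterates lie in $\B\cap\U$. Take $\ell$ from Lemma~\ref{le:fold}; if $J=\emptyset$, take $\ell=1$ and $V=0$. Define
\[
\Psi(x)=V(y(x))-\frac{mB_h}{2\sigma}\|x-w\|^2 ,
\]
which is Lipschitz on $\B$. Fix $k$ and consider the $\ell$ steps from $x_k$ to $x_{k+\ell}$. Abbreviate
\[
r=r(x_k),\qquad\phi=\phi(x_k),\qquad\theta_j=D_j(x_k),\qquad\mathcal E=r\big(\delta+r+\sqrt\phi\big).
\]
A step from $u$ to $u^+$ has length at most $2r(u)/b_h$, so $r(u^+)\le(1+2B_h/b_h)r(u)$. Hence every iterate $u$ in this window satisfies $r(u)\le Cr$ and $\|u-x_k\|\le Cr$, and every relaxation in it satisfies $2-\beta\le\delta+Cr$. By Lemma~\ref{le:struct}(c), for $j\in J$,
\begin{equation}\label{eq:freeze}
\|\nabla h_j(u)-a_j\|\le C(\sqrt\phi+r),\qquad|D_j(u)-\theta_j|\le C\mathcal E .
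\end{equation}

\emph{A step with index $i\notin J$.} By \eqref{eq:id} and Lemma~\ref{le:struct}(b),
\[
\|u^+-w\|^2\le\|u-w\|^2-\frac{2\sigma}{B_h}\|u^+-u\| .
\]
Since $V$ is $m$-Lipschitz, $\Psi(u^+)\ge\Psi(u)$.

\emph{A step with index $j\in J$.} Let $g=\nabla h_j(u)$. If $h_j(u)>0$, then $\|g\|\ge b_h$, and $\big\|g/\|g\|^2-a_j\big\|=\|g-a_j\|/\|g\|$ because $a_j$ is a unit vector. Thus \eqref{eq:freeze} gives $u^+=u-2(h_j(u))_+a_j+O(\mathcal E)$. This also holds trivially if $h_j(u)\le0$. Furthermore, $h_j(u)=\langle a_j,y(u)\rangle+\theta_j+O(\mathcal E)$. Therefore
\begin{equation}\label{eq:model}
y(u^+)=S_j^\theta(y(u))+O(\mathcal E),\qquad\Pi_{\N^\perp}(u^+-u)=O(\mathcal E).
\end{equation}
Since $y(w)=0$, we have $\|u-w\|^2=\|y(u)\|^2+\|\Pi_{\N^\perp}(u-w)\|^2$. The first term is $O(r^2)$ throughout the window, by Lemma~\ref{le:struct}(a). So this step changes $\|u-w\|^2$ by $O(\mathcal E)$. As $S_j^\theta$ does not decrease $V$, we get $\Psi(u^+)\ge\Psi(u)-C\mathcal E$.

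\emph{The whole window.} The two cases show that $\Psi(x_{k+\ell})\ge\Psi(x_k)-C\mathcal E$ for every choice of indices. If $J\ne\emptyset$, then with conditional probability at least $p^\ell$ the indices spell the word $\omega$ that Lemma~\ref{le:fold} provides for $(y(x_k),\theta)$. In that event, \eqref{eq:model} and nonexpansiveness give $y(x_{k+\ell})=S_\omega^\theta(y(x_k))+O(\mathcal E)$. Since $\max_j\theta_j\ge\phi/m$, it follows that $\Psi(x_{k+\ell})\ge\Psi(x_k)+c\phi-C\mathcal E$. If $J=\emptyset$, then $\phi=0$. In all cases,
\[
\E[\Psi(x_{k+\ell})\mid x_k]-\Psi(x_k)\ge c\phi-C\mathcal E .
\]
Young's inequality absorbs the term $r\sqrt\phi$, and we obtain
\begin{equation}\label{eq:drift}
c\,\rho(x_k)\le\E[\Psi(x_{k+\ell})\mid x_k]-\Psi(x_k)+C\big(r(x_k)^2+\delta r(x_k)\big).
\end{equation}

\emph{Summation.} All iterates stay within $\Delta$ of the projection of $x_0$ onto $\X$. Hence
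\[
\sum_{k<K}\big(\Psi(x_{k+\ell})-\Psi(x_k)\big)=\sum_{t<\ell}\big(\Psi(x_{K+t})-\Psi(x_t)\big)\le C\Delta .
\]
Under (R1), $\delta=0$, and H\"older's inequality with \eqref{eq:energy} gives $\E\sum_{k<K}r(x_k)^2\le CK^{1/3}\Delta^{4/3}$. Under (R2), \eqref{eq:energy} gives $\E\sum_{k<K}r(x_k)^2\le C\Delta^2/\delta$, and hence $\delta\,\E\sum_{k<K}r(x_k)\le C\Delta\sqrt{\delta K}$. Take expectations in \eqref{eq:drift}, sum over $k<K$ and divide by $K$.
\end{proof}

\subsection{Convergence analysis: H\"older error bound}
Let $T(\eps)=\min\{k:d(x_k)\le\eps\}$, and let $\T(\eps)=\sup_{x_0\in\B}\E[T(\eps)]$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:eb} hold, and put $s=(3q-4)/2$.
\begin{enumerate}
\item[(a)] Under (R1), for all $x_0\in\B$, $\eps>0$ and $k\ge1$,
\[
\T(\eps)\le C\eps^{-s},\qquad\Prob(d(x_k)>\eps)\le2e^{-ck\eps^s},\qquad\E[d(x_k)^2]\le Ck^{-4/(3q-4)} .
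\]
\item[(b)] Under (R2), with $\beta=2-\delta\in[1,2)$, for all $\eps\in(0,1]$,
\[
\T(\eps)\le C\left((2-\beta)\,\eps^{2-2q}+\frac{\eps^{2-q}\ln(2/\eps)}{2-\beta}\right).
\]
The logarithm can be omitted if $q>2$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the compact set $\{x\in\B:d(x)\ge d_0\}$, the function $r$ is bounded away from zero. By \eqref{eq:energy}, $\T(d_0)\le C$ under (R1) and $\T(d_0)\le C/\delta$ under (R2).

Now start from any point of $\B$ with $d(x_0)\le\Delta\le d_0$. Since $d(x_k)$ is nonincreasing, Lemma~\ref{le:corr} gives
\[
\E[d(x_K)^q]\le\frac CK\sum_{k<K}\E[\rho(x_k)] .
\]
By Lemma~\ref{le:key} and Markov's inequality, $d(x_K)\le\Delta/2$ with probability at least $1/2$ as soon as
\[
K\ge C\big(\Delta^{1-q}+\Delta^{-s}\big)\ \text{ under (R1)},\qquad
K\ge C\big(\Delta^{1-q}+\delta^{-1}\Delta^{2-q}+\delta\Delta^{2-2q}\big)\ \text{ under (R2)}.
\]
The term $\Delta^{1-q}$ can be dropped in both cases. Indeed, $q\ge2$ gives $\Delta^{1-q}\le\Delta^{-s}$, and $\Delta^{-s}$ is the geometric mean of $\delta^{-1}\Delta^{2-q}$ and $\delta\Delta^{2-2q}$.

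After an unsuccessful run of $K$ steps, the iterate still satisfies the same hypothesis. By the Markov property, the expected time to reach distance $\Delta/2$ is at most $2K$. Summing over the values $\Delta=2^{-j}d_0>\eps$ proves both bounds on $\T(\eps)$ for $\eps<R$. For $\eps\ge R$ we have $T(\eps)=0$.

Under (R1), let $\eps<R$ and $K=\lceil2C\eps^{-s}\rceil$. Then $\Prob(T(\eps)>K)\le1/2$ from every point of $\B$. The Markov property gives $\Prob(d(x_k)>\eps)\le2^{-\lfloor k/K\rfloor}$, which is the tail bound. Integrating it against $2\eps\,d\eps$ gives $\E[d(x_k)^2]\le Ck^{-2/s}$.
\end{proof}

For comparison, Lemma~\ref{le:fejer} alone gives $\T(\eps)\le C\eps^{2-2q}/(2-\beta)$ under (R2). In the leading term of (b), the factor $2-\beta$ has moved from the denominator to the numerator. The choice $\beta=2-\eps^{q/2}$ recovers the bound in (a), up to a logarithm when $q=2$. Rule (R1) achieves that bound without knowing $q$ or $\eps$.

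On a linearly regular system without a Slater point, (R1) can be slower than $\beta=1$. For example, it has rate $1/k$ on $\{x\le0,\,-x\le0\}$. To keep both guarantees, alternate between (R1) and $\beta=1$ on the blocks $2^j\le k<2^{j+1}$. The distance is monotone, our bounds are uniform over $\B$, and any $k\ge8$ is preceded by a complete block of each kind of length at least $k/8$. So this schedule retains the rate in (a), and it converges linearly in mean square under linear regularity.

\subsection{Convergence analysis: no error bound}
Without an error bound we measure the violation $r$. The oscillation itself contributes to $r$, so we remove it at the end. Given $k$, draw $\tau$ uniformly from $\{k,\dots,2k-1\}$, independently of the indices. Run $\tau$ iterations with (R1), and then $\lceil\sqrt k\rceil$ iterations with $\beta=1$. Call the result $\hat x_k$. This takes at most $3k$ iterations.

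\begin{theorem}\label{th:free}
Under Assumption~\ref{as:smooth} alone, $k^{2/3}r(\hat x_k)\to0$ in probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:fejer}, $d(x_k)\to0$ almost surely. On the event $d(x_k)\le d_0$, Lemma~\ref{le:key} gives
\[
\E[\rho(x_\tau)\mid x_k]\le C\big(d(x_k)/k+d(x_k)^{4/3}k^{-2/3}\big).
\]
Fix $\gamma\in(0,1)$ and put $\eta=\gamma k^{-2/3}$. With probability tending to one, the point $u_0=x_\tau$ satisfies $d(u_0)\le d_0$ and $\rho(u_0)\le\eta$. Condition on such a point. Let $u_j$ be the unrelaxed iterates that follow it, and $v_j$ their step lengths. For any $u$, identity \eqref{eq:id} gives
\begin{equation}\label{eq:cool}
\|u_{j+1}-u\|^2-\|u_j-u\|^2\le-v_j^2+\frac{2v_jr(u)}{b_h}\le-\frac{v_j^2}2+\frac{2r(u)^2}{b_h^2}.
\end{equation}
First take for $u$ the point $u_0'$ of Lemma~\ref{le:corr}. Then $\|u_0-u\|^2\le C\eta$ and $r(u)\le C\eta$. For large $k$ we have $\lceil\sqrt k\rceil\le1/\eta$, so \eqref{eq:cool} gives $\|u_j-u_0\|^2\le C\eta$ throughout this phase. By Lemma~\ref{le:struct}(c) and the Lipschitz continuity of $r$, it follows that $\rho(u_j)\le C\eta$.

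Lemma~\ref{le:corr} now provides a constant $C_1$ such that the distance $e_j$ from $u_j$ to $Z=\{u:r(u)\le C_1\eta\}$ satisfies $e_j\le Cr(u_j)$. Apply \eqref{eq:cool} with $u$ the projection of $u_j$ onto $Z$. Since $\E[v_j^2\mid u_j]\ge p\,r(u_j)^2/B_h^2$, we get
\[
\E[e_{j+1}^2\mid u_j]\le(1-c)e_j^2+C\eta^2 .
\]
As $e_0\le1$, at the last step $\E[e_j^2\mid u_0]\le e^{-c\sqrt k}+C\eta^2$. This is at most $C\eta^2$ for large $k$. Also $r(u_j)\le C_1\eta+B_he_j$, so $\E[r(\hat x_k)\mid u_0]\le C\eta$. For each $\eps>0$ we conclude that $\limsup_k\Prob(k^{2/3}r(\hat x_k)>\eps)\le C\gamma/\eps$. The constant does not depend on $\gamma$, which is arbitrary.
\end{proof}

\subsection{Convergence analysis: Slater point}
Rule (R1) also retains the finite termination that \citet{MotSch:54} found for reflections.

\begin{proposition}
Let Assumption~\ref{as:smooth} hold, and suppose that $h_i(u)<0$ for some $u$ and all $i$. Under (R1), almost surely $x_k\in\X$ for all large $k$.
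\end{proposition}

\begin{proof}
Identity \eqref{eq:id} at $u$ gives $\sum_kv_k<\infty$. Let $x_\infty\in\X$ be the limit of the iterates, and let $\Delta_k=\|x_k-x_\infty\|\ge v_k$. For large $k$, any constraint $i$ violated at $x_k$ is active at $x_\infty$, and so $H_i(x_\infty;x_k)\ge-\frac L2\Delta_k^2$. Also $\beta_k(2-\beta_k)v_k^2\le2v_k\Delta_k^2$. Hence \eqref{eq:id} at $x_\infty$ gives $\Delta_{k+1}^2\ge(1-Cv_k)\Delta_k^2$. For large $k$ the product $\prod_{j\ge k}(1-Cv_j)$ is positive. Since $\Delta_j\to0$, we must have $\Delta_k=0$.
\end{proof}

\section{Lower bounds for relaxed subgradient projections}\label{sec:lower}
The bounds in this section hold along every trajectory of \eqref{eq:step} that meets the stated restrictions. So they allow adaptive and random choices. We first show that relaxations bounded away from $2$ cannot improve the classical exponent. Say that the order $q$ is \emph{attained} in $\B$ if there are points $u_j\in\B\setminus\X$ with $d(u_j)\to0$ and $r(u_j)\le Cd(u_j)^q$.

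\begin{proposition}\label{pr:const}
Let Assumption~\ref{as:smooth} hold and let $x_0\in\B\setminus\X$. For any indices and any $\beta_k\in[0,2-\delta]$ with $\delta>0$,
\[
d(x_k)\le\frac{d(x_0)}2\quad\text{implies}\quad k\ge\frac{\delta\,b_h^2\,d(x_0)^2}{8\,r(x_0)^2}.
\]
If Assumption~\ref{as:eb} also holds and its order $q$ is attained in $\B$, then for every constant $\beta\in[1,2)$ Algorithm 1 satisfies
\[
c\,(2-\beta)\le\limsup_{\eps\to0}\ \eps^{2q-2}\,\T(\eps)\le C\,(2-\beta).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:id} with $u=x_0$, one step increases $\|x_k-x_0\|^2$ by at most
\[
\beta_k\Big(\frac{2v_kr(x_0)}{b_h}-\delta v_k^2\Big)\le\frac{2r(x_0)^2}{\delta b_h^2}.
\]
Halving the distance requires $\|x_k-x_0\|\ge d(x_0)/2$. This proves the first claim. For the lower bound in the second claim, take $x_0=u_j$ and $\eps=d(u_j)/2$. The upper bound is Theorem~\ref{th:main}(b).
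\end{proof}

Next we show that no other rule in the classical range has a better exponent than (R1).

\begin{theorem}\label{th:lower}
For every $q\ge2$ there are two inequalities in $\R^2$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:eb}, and a starting point, such that for all indices and all $\beta_k\in[0,2]$,
\[
d(x_k)\ge c\,(k+1)^{-2/(3q-4)},\qquad r(x_k)\ge c\,(k+1)^{-2q/(3q-4)} .
\]
\end{theorem}

\begin{proof}
Let $M=9q^2$ and $h_\pm(y,t)=\pm y+My^2+|t|^q$. Then $\X=\{0\}$ and $r=|y|+My^2+|t|^q$, so both assumptions hold. Start at $(0,t_0)$, where $t_0^{q/2}=1/(4M)$. Writing $\xi=t^{q/2}$, we claim that every step preserves the conditions
\[
0<t\le t_0,\qquad|y|\le\xi .
\]
By symmetry, it suffices to consider a step on $h=h_+(y,t)>0$. Its gradient is $g=(1+2My,\,qt^{q-1})$, and $1+2My\ge1/2$. Put $\lambda=\beta h/\|g\|^2$. Since $h\le2\xi$, we have $\lambda\le16\xi$. With $s=(3q-4)/2$,
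\begin{equation}\label{eq:t}
t^+=t(1-q\lambda t^{q-2}),\qquad q\lambda t^{q-2}\le16q\,t^s\le16q\,\xi\le\tfrac12 .
\end{equation}
So $0<t^+\le t$. Bernoulli's inequality gives $\xi^+\ge\xi(1-q^2\lambda/2)\ge\xi(1-8q^2\xi)$. Since $q^2\xi\le1$,
\[
y^+=y-\lambda(1+2My)\le\xi-\lambda/2\le\xi^+ .
\]
In the other direction, $\beta\le2$ gives
\[
-y^+\le-y+\frac{2h}{1+2My}=\frac{y+2\xi^2}{1+2My}\le\xi\,\frac{1+2\xi}{1+2M\xi}\le\xi\big(1-(M-1)\xi\big)\le\xi^+ .
\]
Here we used that $(y+2\xi^2)/(1+2My)$ increases with $y$ because $4M\xi^2<1$, and that $M-1\ge8q^2$. This proves the claim. By \eqref{eq:t}, $t_{k+1}^{-s}\le t_k^{-s}+C$, and so $t_k\ge c(k+1)^{-1/s}$. Finally, $d(x_k)\ge t_k$ and $r(x_k)\ge t_k^q$.
\end{proof}

The first bound matches Theorem~\ref{th:main}(a). Since $2q/(3q-4)\to2/3$ as $q\to\infty$, the second shows that the exponent in Theorem~\ref{th:free} cannot be increased. It remains to see that a fixed cyclic order cannot replace the random one.

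\begin{theorem}\label{th:cyclic}
For every $q\ge2$ there are three inequalities in $\R^3$ satisfying Assumptions~\ref{as:smooth} and~\ref{as:eb}, and a starting point, with the following property. If the indices repeat any fixed permutation of $\{1,2,3\}$ and $\beta_k\in[1,2]$ for all $k$, then $d(x_k)\ge c\,(k+1)^{-1/(2q-2)}$.
\end{theorem}

\begin{proof}
In coordinates $(y,t_1,t_2)$ let
\[
h_1=y+|t_1|^q,\qquad h_2=y+|t_2|^q,\qquad h_3=-y .
\]
Then $\X=\{0\}$ and $r\ge\max\{|y|,|t_1|^q/2,|t_2|^q/2\}$, so both assumptions hold. Start at $(0,t_0,t_0)$ with $t_0=1/(2q^2)$. All iterates have norm at most $q^{-2}$.

After a step with index $i\in\{1,2\}$ we have $y\le0$. This is clear if $h_i\le0$. Otherwise $\beta\ge1$ gives
\[
y^+\le y-\frac{y+|t_i|^q}{1+q^2|t_i|^{2q-2}}=\frac{|t_i|^q\,(q^2y\,|t_i|^{q-2}-1)}{1+q^2|t_i|^{2q-2}}\le0 .
\]
In any cyclic order of three indices, one of $1,2$ directly follows the other. Call the follower $j$. Since initially $y=0$, constraint $j$ is always visited with $y\le0$, and its violation is at most $|t_j|^q$. Such a visit gives $t_j\ge t_j^+\ge t_j(1-2q\,t_j^{2q-2})\ge t_j/2$. No other step changes $t_j$. Therefore $t_j^{2-2q}$ grows by at most a constant per iteration, and $d\ge t_j$ finishes the proof.
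\end{proof}

\section{Illustrative examples}\label{sec:ex}
\subsection{Finite sums with functional constraints}
Consider the problem
\[
F^*=\min\Big\{F(x)=\frac1N\sum_{j=1}^Nf_j(x):\ h_i(x)\le0,\ i=1,\dots,m\Big\},
\]
and suppose that the minimum is attained and $F^*$ is known. With one scalar $u_j$ per term, it is equivalent to the system
\begin{equation}\label{eq:lift}
f_j(x)-u_j\le0\quad(j\le N),\qquad h_i(x)\le0\quad(i\le m),\qquad\frac1N\sum_{j=1}^Nu_j-F^*\le0 .
\end{equation}
A similar lifting underlies the Polyak-type methods of \citet{Gow:21}. System \eqref{eq:lift} never has a Slater point. An iteration of Algorithm 1 evaluates at most one $f_j$ or $h_i$ with its gradient, and the method stores $O(n+N)$ numbers.

\begin{corollary}\label{co:opt}
Let all $f_j$ and $h_i$ be convex with locally Lipschitz gradients, and let each $h_i$ be negative somewhere. Apply Algorithm 1 with (R1) to \eqref{eq:lift}. Denote by $x_k$ and $\hat x_k$ the $x$-parts of the iterate and of the output in Theorem~\ref{th:free}.
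\begin{enumerate}
\item[(a)] Both $(F(\hat x_k)-F^*)_+$ and $\max_i(h_i(\hat x_k))_+$ are $o(k^{-2/3})$ in probability.
\item[(b)] If $F$ is strongly convex and the solution $x^*$ has a Lagrange multiplier, then $\E\|x_k-x^*\|^2=O(k^{-2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
System \eqref{eq:lift} satisfies Assumption~\ref{as:smooth}. Its violation $r=r(x,u)$ satisfies $F(x)-F^*\le2r$ and $h_i(x)\le r$, so (a) follows from Theorem~\ref{th:free}. For (b), let $\mu$ be the modulus of strong convexity and $\lambda\ge0$ a multiplier. Then
\[
\frac\mu2\|x-x^*\|^2\le F(x)-F^*+\sum_i\lambda_ih_i(x)\le Cr .
\]
On bounded sets this gives $u_j-f_j(x^*)\ge-r-C\|x-x^*\|\ge-C\sqrt r$ for every $j$. These differences sum to at most $Nr$, so each has absolute value at most $C\sqrt r$. Thus Assumption~\ref{as:eb} holds with $q=2$, and Theorem~\ref{th:main}(a) applies.
\end{proof}

The corresponding exponents in \citep{NecSin:22} are $1/2$ for the objective and $1$ for the squared distance. That paper does not need smoothness, finiteness or the value $F^*$. Its faster rates require every sampled objective gradient to vanish at the solution, whereas Corollary~\ref{co:opt} allows binding constraints and nonzero gradient noise there.

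\subsection{Convex quadratic programs}
Duality can replace knowledge of the optimal value, as in the treatment of linear programs by \citet{NecSin:22}. Consider a solvable problem $\min\{\frac12x^TQx+g^Tx:Ax\le b\}$ with $Q\succeq0$ and $(g,b)\ne0$. Its primal-dual solutions are described by
\[
Ax\le b,\qquad\nu\ge0,\qquad Qx+g+A^T\nu=0,\qquad x^TQx+g^Tx+b^T\nu\le0 .
\]
Indeed, on the polyhedron defined by the linear conditions, the last function equals $\nu^T(b-Ax)\ge0$. After splitting the equations and deleting constant rows, Assumption~\ref{as:smooth} holds.

Two classical facts give Assumption~\ref{as:eb} with $q=2$. The distance to a nonempty polyhedron is at most a constant times the violation of its inequalities \citep{Hof:52}. On bounded subsets of a polyhedron, a convex quadratic that attains its minimum over the polyhedron grows at least quadratically with the distance to its minimizers \citep{Li:95}. Therefore Algorithm 1 with (R1) approaches the primal-dual solution set with mean square distance $O(k^{-2})$. This needs no strict complementarity, uniqueness or stepsize tuning.

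\begin{thebibliography}{99}

\bibitem[Agmon(1954)]{Agm:54}
S. Agmon, \emph{The relaxation method for linear inequalities}, Canadian Journal of Mathematics, 6: 382--392, 1954.

\bibitem[Arefidamghani et al.(2021)]{Are:21}
R. Arefidamghani, R. Behling, Y. Bello-Cruz, A.N. Iusem and L.-R. Santos, \emph{The circumcentered-reflection method achieves better rates than alternating projections}, Computational Optimization and Applications, 79: 507--530, 2021.

\bibitem[Borwein et al.(2014)]{BorLiYao:14}
J.M. Borwein, G. Li and L. Yao, \emph{Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets}, SIAM Journal on Optimization, 24(1): 498--527, 2014.

\bibitem[Borwein et al.(2017)]{BorLiTam:17}
J.M. Borwein, G. Li and M.K. Tam, \emph{Convergence rate analysis for averaged fixed point iterations in common fixed point problems}, SIAM Journal on Optimization, 27(1): 1--33, 2017.

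\bibitem[Borwein and Wolkowicz(1981)]{BorWol:81}
J.M. Borwein and H. Wolkowicz, \emph{Regularizing the abstract convex program}, Journal of Mathematical Analysis and Applications, 83(2): 495--530, 1981.

\bibitem[Brasco et al.(2011)]{Bra:11}
L. Brasco, R. Magnanini and P. Salani, \emph{The location of the hot spot in a grounded convex conductor}, Indiana University Mathematics Journal, 60(2): 633--659, 2011.

\bibitem[Chakraborty and Nedi\'c(2026)]{ChaNed:26}
A. Chakraborty and A. Nedi\'c, \emph{Randomized feasibility methods for constrained optimization with adaptive step sizes}, arXiv:2601.20076, 2026.

\bibitem[F\"alt and Giselsson(2017)]{FalGis:17}
M. F\"alt and P. Giselsson, \emph{Optimal convergence rates for generalized alternating projections}, IEEE Conference on Decision and Control, 2017.

\bibitem[Goffin(1980)]{Gof:80}
J.-L. Goffin, \emph{The relaxation method for solving systems of linear inequalities}, Mathematics of Operations Research, 5(3): 388--414, 1980.

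\bibitem[Gower et al.(2021)]{Gow:21}
R.M. Gower, A. Defazio and M. Rabbat, \emph{Stochastic Polyak stepsize with a moving target}, arXiv:2106.11851, 2021.

\bibitem[Guigues et al.(2026)]{Gui:26}
V. Guigues, R. Behling and A. Henarejos, \emph{Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination}, arXiv:2610.13713, 2026.

\bibitem[Hoffman(1952)]{Hof:52}
A.J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, Journal of Research of the National Bureau of Standards, 49(4): 263--265, 1952.

\bibitem[Leventhal and Lewis(2010)]{LevLew:10}
D. Leventhal and A.S. Lewis, \emph{Randomized methods for linear constraints: convergence rates and conditioning}, Mathematics of Operations Research, 35(3): 641--654, 2010.

\bibitem[Li(1995)]{Li:95}
W. Li, \emph{Error bounds for piecewise convex quadratic programs and applications}, SIAM Journal on Control and Optimization, 33(5): 1510--1529, 1995.

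\bibitem[Motzkin and Schoenberg(1954)]{MotSch:54}
T.S. Motzkin and I.J. Schoenberg, \emph{The relaxation method for linear inequalities}, Canadian Journal of Mathematics, 6: 393--404, 1954.

\bibitem[Necoara and Singh(2022)]{NecSin:22}
I. Necoara and N.K. Singh, \emph{Stochastic subgradient projection methods for composite optimization with functional constraints}, corrected arXiv version of Journal of Machine Learning Research, 23(265): 1--35, 2022.

\bibitem[Nedi\'c(2011)]{Ned:11}
A. Nedi\'c, \emph{Random algorithms for convex minimization problems}, Mathematical Programming, 129(2): 225--253, 2011.

\bibitem[Polyak(2001)]{Pol:01}
B.T. Polyak, \emph{Random algorithms for solving convex inequalities}, Studies in Computational Mathematics, 8: 409--422, 2001.

\bibitem[Strohmer and Vershynin(2009)]{StrVer:09}
T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, Journal of Fourier Analysis and Applications, 15: 262--278, 2009.

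\bibitem[Young(1954)]{You:54}
D. Young, \emph{Iterative methods for solving partial difference equations of elliptic type}, Transactions of the American Mathematical Society, 76: 92--111, 1954.

\end{thebibliography}
\end{document}
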